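\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\tmeet}{T_{\mathrm{meet}}}
\newcommand{\thit}{T_{\mathrm{hit}}}
\newcommand{\tmix}{T_{\mathrm{mix}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Committee Crowd Vetting: A Time--Memory Trade-off for Detecting
Obliviously Moving Malicious Robots, Nearly Tight on Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
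\maketitle

\begin{abstract}
Randomly walking robots can identify the malicious members of their team by
combining noisy trust observations with second-hand reports. The existing
guarantee for this task needs at least about one meeting time $\tmeet$, however
large the team is. We show that detection can be much faster, and that the
speed-up is governed by the memory of a robot. We assume that malicious robots
fix their routes in advance, but see everything, including the memories of the
other robots, when they choose their messages. Consider $N$ robots on a regular
expander with at least $N$ sites, with a constant fraction of legitimate robots
and observations of constant quality. Our algorithm classifies the whole team in
$\tmeet/N^{1-o(1)}$ time-steps, using $N^{1+o(1)}$ bits per robot, polynomial
computation and no cryptography. With $S$ bits, where
$\log^{\omega(1)}N\le S\le N$, and a shared random string, it classifies any
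named robot in $\tmeet/S^{1-o(1)}$ time-steps. This trade-off is nearly optimal.
On the complete graph with $n\ge N^2$ sites, under any fixed malicious majority
and sufficiently weak observations, a robot with $S$ bits needs
$\Omega(\tmeet/(S+\log n))$ time-steps to classify one named robot, even if all
other legitimate robots already know the answer.
\end{abstract}

\section{Introduction}

A robot team that may contain malicious members has to find them before it can
rely on its own messages. One source of evidence is physical. A wireless
transmission gives its receiver a noisy indication, called a \emph{trust
observation}, of whether the sender is legitimate \cite{gil,yemini}. In a static
network a robot can repeat the observation until it is confident, and then
consult the neighbors that pass \cite{cv,akgun}. When robots move at random
through a large environment, repetition is expensive, because two given robots
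may have to wait a meeting time $\tmeet$ between encounters.

Cavorsi, Mallmann-Trenn, Salda\~na and Gil \cite{dcv} studied this setting for a
team of $N$ robots. In their Dynamic Crowd Vetting (DCV) algorithm, each robot
observes most legitimate robots repeatedly and then corrects its mistakes by a
vote among the robots it trusts. For constant parameters their time bound is
$O(\min\{\thit,\tmeet\log N\})$, where $\thit$ is the hitting time. Under this
bound a larger team is no slower, but it is also no faster, although it has many
more encounters. How much can a crowd accelerate detection, and at what price?

Several lines of work are related to this question. Corruption detection
\cite{amp,alweiss} and adversarial crowdsourcing \cite{svc} recover the truth
from sparse peer reports, but a central party receives each report directly from
its author. Our robots receive reports through intermediaries, most of whom may
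lie. Boczkowski et al.\ \cite{bfkn} proved that channel noise makes rumor
spreading by random encounters slow. Their bound allows unlimited memory and
rests on the noise, whereas our channels are noiseless. Time--space trade-offs
are known for population protocols without faults \cite{aaegr}, and the ability
to store a few identities is known to permit tolerance of a bounded number of
Byzantine agents \cite{gr}. We know of no earlier trade-off between memory and
detection time for robots with trust observations.

We prove that \emph{$S$ bits of memory per robot buy a speed-up of about $S$ on
well-connected graphs, and in general no more}. Our algorithm, \emph{Committee
Crowd Vetting} (CCV), classifies a committee of $m$ robots exactly. On regular
expanders, for constant parameters and $m\ge\log^{\omega(1)}N$, it uses
$m^{1+o(1)}$ bits and $(\tmix+\thit/m)\,m^{o(1)}$ time-steps
(Theorem~\ref{thm:upper}). Thus a robot can classify the whole team, even under a
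malicious majority, after meeting only a small part of it, with little more
memory than the answer occupies. Phase 1 of CCV relays short records through a
few hops and decodes them approximately, by a variant of the convex program of
Steinhardt, Valiant and Charikar \cite{svc}. Phase 2 reaches exactness by
alternating two steps: better classifications give cleaner relays, and cleaner
relays give better classifications.

The converse (Theorem~\ref{thm:lower}) holds on large complete graphs, for a
malicious majority and weak observations. A robot with $S$ bits can know
something about only roughly $S$ others. We construct an attack under which its
encounters with everyone else carry almost no information about a given suspect.

Both results concern malicious robots whose routes do not react to the
legitimate robots. The analysis of DCV does not need this restriction. Neither
result restricts the content of malicious messages.

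\section{Problem Formulation}\label{sec:model}

The robots are $\{1,\dots,N\}$. An unknown subset $\cL$ is legitimate and the
rest are malicious. The environment is a connected graph with $n\ge2$ sites.
Legitimate robots perform independent lazy random walks from arbitrary sites. In
each time-step they stay with probability $1/2$ and otherwise move to a uniform
neighbor. The algorithm does not control this motion. Robots at the same site
see one another's identities, observe one another, and may exchange messages.
Relayed messages carry no signatures.

\subsection{Background}

\subsubsection{Trust observations}
As in \cite{dcv}, when robot $i\in\cL$ shares a site with robot $j$ at time $t$
it obtains $\alpha_{i,j}(t)\in[0,1]$. These observations are independent, need
not be identically distributed, and satisfy
\begin{equation}\label{eq:obs}
\E[\alpha_{i,j}(t)]\ \begin{cases}\ge 1/2+\eps,& j\in\cL,\\
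\le 1/2-\eps,& j\notin\cL,\end{cases}
\end{equation}
for a known $\eps\in(0,1/2]$.

\subsubsection{The adversary}
The adversary fixes in advance the set $\cL$, a route for each malicious robot,
and the distributions of the observations subject to \eqref{eq:obs}. It may do
so at random, independently of the randomness of the legitimate robots. We call
such routes \emph{oblivious}. Malicious messages may depend on these choices and
on everything that has happened so far, including all observations and the
memories of all robots.

\subsubsection{Memory}
A robot knows its identity, its site, the time and the parameters of the
problem, and has private coins. Where stated, the robots also share a read-only
random string. None of these is charged as memory. Our upper bound charges all
other storage, including scratch space. Our lower bound charges only the bits
carried from one time-step to the next.

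\subsubsection{Random walks}
Let $P$ be the transition matrix, $\pi$ its stationary distribution, and $\tmix$
its mixing time to total variation distance $1/4$. The times $\thit$ and
$\tmeet$ are the worst-case expected hitting and meeting times. Put
\[
\pi_{\max}=\max_v\pi(v),\qquad \chi=\thit\,\pi_{\max}.
\]
We have $\thit\ge2$, and the return time formula gives
$1/\pi(v)\le1+\thit/2\le\thit$, so $\chi\ge1$. On regular expanders,
$\chi=O(1)$, $\tmix=O(\log n)$, and both $\thit$ and $\tmeet$ are $\Theta(n)$.
See \cite{lp} for background.

\subsection{Problem Statement}

A \emph{committee} is a set $\cC$ of $m\ge2$ identities known to all robots. It
may be the whole team, or a suspect together with $m-1$ others. Write
$\cH=\cC\cap\cL$, and define $x\in\{\pm1\}^{\cC}$ by $x_j=+1$ exactly when
$j\in\cH$.

\begin{problem}
Given $S$ bits per robot and a failure probability $\delta\in(0,1)$, determine
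how many time-steps the legitimate robots need to classify a committee, or a
single named robot.
\end{problem}

\section{Algorithms}\label{sec:alg}

Suppose that $|\cH|\ge\rho m$ for a known $\rho\in(0,1]$. With $C$ a large
absolute constant, set
\begin{equation}\label{eq:lambda}
\lambda=\Big\lceil\frac{C\chi\log(N/\delta)}{\rho\eps}\Big\rceil,\qquad
\Lambda=e^{C\sqrt{\log m\log\lambda}}.
\end{equation}
We assume $\Lambda\le m$. The algorithm uses the parameters
\begin{gather*}
\ell=1+\big\lceil\sqrt{\log m/\log\lambda}\,\big\rceil,\qquad
d=\lambda^6\lceil m^{1/(\ell-1)}\rceil,\\
A=\lceil d^\ell/m\rceil,\quad h=A^{20},\quad g=\frac{h}{\lambda m},\quad
\nu=\lambda\sqrt h .
\end{gather*}
Note that $A\ge\max\{\lambda^{12},10\ell,d\}$ and
$\log A=O(\sqrt{\log m\log\lambda})$. Hence $A^{22}\le\Lambda\le m$ when $C$ is
large. We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|\cdot\|_*$ for the nuclear norm.

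\subsection{Records and Relays}

Time is divided into \emph{windows}. A window has $\lambda\tmix$ idle steps
followed by $\tau+1$ active steps, where $\tau=\lceil\thit/m\rceil$. In each
window a robot \emph{listens} to each other committee member independently with
probability $1/(4m\tau\pi_{\max})$, which is at most $1/(4\chi)$. Its
\emph{partner} is the first such member that it meets during the active steps,
with ties broken at random. A robot may have no partner.

\begin{definition}[Record]
A \emph{record} lists, for each of $h$ windows, the partner, if there is one,
and a sign. The sign is $+1$ with probability equal to the first observation of
that partner in the active steps, and $-1$ otherwise. A record defines vectors
$z,u\in\mathbb Z^{\cC}$, where $z_j$ is the sum of the signs given to $j$ and
$u_j$ is their number.
\end{definition}

An \emph{entry} is a pair consisting of an identity and a record. The
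\emph{true} entries are the $|\cH|$ pairs formed by a robot of $\cH$ and the
first record that it collects. All other entries are \emph{false}. Every
well-formed entry satisfies $|z_j|\le u_j$ and $\sum_ju_j\le h$.

The procedure $\textsc{Relay}(y_i)$ takes the current opinion
$y_i\in\{\pm1\}^{\cC}$ of robot $i$. Each committee member starts with a list
holding only its own entry. There are $\ell$ rounds of $d$ windows. In round $r$
each member offers its list from round $r-1$. Robot $i$ builds its new list by
concatenating the lists of those partners $j$ with $[y_i]_j=+1$, keeping at most
$d^{r-1}$ well-formed entries per window. The final list has at most
$d^\ell\le Am$ entries.

\subsection{Two Decoders}

The first decoder, \textsc{Guess}, is for lists in which most entries are false.
Let $Z$ be the $Am\times m$ matrix whose rows are the vectors $z$ of the list,
padded with zero rows. Sample $Amh$ cells of $Z$ independently and uniformly,
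and let $\Omega_{kj}$ count the samples of cell $(k,j)$. With
$\psi(t)=\max\{|t|-1,0\}$, define the concave function
\begin{equation}\label{eq:F}
F(Y)=\sum_{k,j}\big[(Z_{kj}-g)Y_{kj}-(|Z_{kj}|+\Omega_{kj})\psi(Y_{kj})\big].
\end{equation}
\textsc{Guess} finds $\hat Y$ that maximizes $F$, to within $1$, subject to
$\|Y\|_*\le A^5m$. It returns the signs of a uniformly random row of $\hat Y$.
The program of \cite{svc} constrains every cell of $Y$. The sampled penalty in
\eqref{eq:F} replaces those constraints, and it allows the program to be solved
in small space (Lemma~\ref{lem:space}).

The second decoder, \textsc{Clean}, is for lists with few false entries. It uses
the spectral filter of robust statistics \cite{dkklms,scv}. Delete duplicates
and give each entry $k$ the weight $c_k=1$. Let $\bar u$ be the weighted mean of
the vectors $u_k$, and let $\Sigma=\sum_kc_k(u_k-\bar u)(u_k-\bar u)^\top$. Find
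a unit vector $v$ with $v^\top\Sigma v\ge\|\Sigma\|/2$. If
$v^\top\Sigma v\ge4\nu^2$, put $\zeta_k=\langle u_k-\bar u,v\rangle^2$, multiply
each $c_k$ by $1-\zeta_k/\max_{l:c_l>0}\zeta_l$, and repeat. Otherwise return
the signs of $\sum_kc_k(z_k-g\one)$. Each repetition sets a positive weight to
zero, so the filter terminates.

\subsection{Committee Crowd Vetting Algorithm}

Every legitimate robot runs Algorithm~\ref{alg:ccv}, whether or not it belongs
to the committee.

\begin{algorithm}[h]
\caption{CCV for a robot $i$\\ Input: committee $\cC$\\
Output: opinion $y_i\in\{\pm1\}^{\cC}$}
\label{alg:ccv}
\begin{algorithmic}[1]
\Statex \underline{Phase 1:}
\State Collect a record. This record is used in every relay.
\State Run $\textsc{Relay}(\one)$. Apply \textsc{Guess} to the list $A^2$ times
independently. If $i\in\cC$, set coordinate $i$ of each guess to $+1$.
\State Collect a second record, with signed vector $z'$. Let $y_i$ be the guess
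$y$ that maximizes $\langle z'-g\one,y\rangle$.
\Statex \underline{Phase 2:}
\For{$\lceil\log_2m\rceil$ stages}
\State Run $\textsc{Relay}(y_i)$ $\lambda$ times and \textsc{Clean} each list.
\State Replace $y_i$ by the coordinatewise majority of the $\lambda$ results.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first analyze CCV, then prove the lower bound, and finally combine the two.

\subsection{Committee Crowd Vetting Algorithm}

\begin{theorem}\label{thm:upper}
Consider any connected graph, oblivious malicious routes, and observations
satisfying \eqref{eq:obs}. Let $\cC$ be a committee of size $m$ with at least
$\rho m$ legitimate members, and suppose that $\Lambda\le m$, with $\Lambda$ as
in \eqref{eq:lambda}. With probability at least $1-\delta$, CCV gives $y_i=x$
for every $i\in\cL$. It uses at most
\[
\Lambda\,(\tmix+\thit/m)\ \text{time-steps}
\]
and at most $\Lambda m$ bits per robot. Each of its computations takes time
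polynomial in $m$.
\end{theorem}

\textbf{Remark:} If $\chi,\rho,\eps$ are constant, $\delta\ge N^{-O(1)}$ and
$m\ge\log^{\omega(1)}N$, then $\Lambda=m^{o(1)}$. Taking $\cC$ to be the whole
team gives time $\tmeet/N^{1-o(1)}$ and memory $N^{1+o(1)}$ on regular expanders
with $n\ge N$.

We say that an event holds \emph{with high probability} (w.h.p.) if it fails
with probability at most $N^{O(1)}e^{-\Omega(\lambda)}$, with absolute implied
constants. We use $N^{O(1)}$ such events. For large $C$ they all hold with
probability at least $1-\delta$.

Condition on the choices that the adversary makes in advance. After the idle
steps of a window, each walk is within $2^{-\lambda}$ of $\pi$ in total
variation. By a coupling that succeeds w.h.p., we may therefore assume that,
given everything before a window, the legitimate robots begin its active steps
at independent samples of $\pi$. The partners and signs of the legitimate robots
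in a window are then independent of everything before that window. They need not
be independent within a window.

\begin{lemma}\label{lem:partner}
In any window, a member $j\ne i$ is the partner of $i\in\cL$ with probability at
most $1/(2m)$, and with probability at least $1/(16\chi m)$ if $j\in\cH$. This
probability is the same for all $i\in\cH\setminus\{j\}$. Except with probability
$m2^{-\lambda}$, no robot is the partner of more than $\lambda$ robots of $\cH$.
\end{lemma}

\begin{proof}
Fix the route of $j$. Robot $i$ meets it with probability at most
$(\tau+1)\pi_{\max}\le2\tau\pi_{\max}$. So $i$ listens to and meets $j$ with
probability at most $1/(2m)$, and these events are independent for different
$i$. This proves the upper bound. It also proves the last claim, since
$\binom m\lambda(2m)^{-\lambda}\le2^{-\lambda}$.

Now let $j\in\cH$. With probability at least $1/2$, robot $i$ meets no member
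other than $j$ to which it listens. This event involves neither the walk of $j$
nor the decision to listen to $j$. Whatever the route of $i$,
Lemma~\ref{lem:target} shows that $j$ meets it with probability at least
$1-e^{-\tau/\thit}\ge\tau/(2\thit)$. Multiplying by the listening probability
gives $1/(16\chi m)$. The remaining claim follows from the symmetry among the
robots of $\cH$.
\end{proof}

To describe a relay, define a \emph{chain} from $i\in\cL$ to be a choice of one
window in each round, so that there are $d^\ell$ chains. A chain leads from $i$
to its partner in the chosen window of round $\ell$, from there to that robot's
partner in the chosen window of round $\ell-1$, and so on. It stops early at a
malicious robot or at a robot without a partner. Chains do not depend on
opinions or messages.

Let $Z_\cH$ and $U_\cH$ be the matrices whose rows are the vectors $z$ and $u$
of the true entries. Let $E$ be the event that the following properties hold.
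\begin{enumerate}
\item There is a matrix $\bar Z$ with
\begin{equation}\label{eq:margin}
g\le x_j(\bar Z_{kj}-g)\le h/m\quad\text{for all }k,j,
\end{equation}
such that $\|Z_\cH-\bar Z\|\le\nu$ and every column sum of $Z_\cH-\bar Z$ has
absolute value at most $\lambda\nu$.
\item There is $\mu\in[0,h/(2m)]^{\cC}$ with $\|U_\cH-\one\mu^\top\|\le\nu$.
\item In every relay, for all $i\in\cL$ and $k\in\cH$, some chain from $i$ makes
all $\ell$ hops through legitimate robots and ends at $k$.
\end{enumerate}

\begin{proposition}\label{pro:E}
The event $E$ holds w.h.p.
\end{proposition}

\begin{proof}
\emph{Properties 1 and 2.} By \eqref{eq:obs} and Lemma~\ref{lem:partner}, a
record collected by a legitimate robot $i$ satisfies, for $j\ne i$,
\begin{equation}\label{eq:mean}
\E z_j\in\begin{cases}[2g,\ h/(2m)],&j\in\cH,\\ [-h/(2m),\ 0],&j\notin\cH.
\end{cases}
\end{equation}
Let $\bar Z$ be $\E Z_\cH$ with each cell $(k,k)$ replaced by $2g$. Then
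\eqref{eq:margin} holds. Let $\mu_j$ be the common value of $\E[U_\cH]_{kj}$ for
$k\ne j$. The matrices $\bar Z$ and $\one\mu^\top$ differ from $\E Z_\cH$ and
$\E U_\cH$ only in the cells $(k,k)$, and there by at most $h/m\le1$.

Each of $Z_\cH$ and $U_\cH$ is a sum of $h$ independent matrices, one per
window, with at most one nonzero cell per row. Replace a summand by zero if some
column has more than $\lambda$ nonzero cells. By Lemma~\ref{lem:partner}, w.h.p.\
nothing is replaced, and the cells of the expected sum change by at most
$hm^22^{-\lambda}\le1$ in total. The summands now have norm at most
$\sqrt\lambda$, and their column sums lie in $[-\lambda,\lambda]$. By
Lemma~\ref{lem:matrix}, the sum deviates from its mean by more than $\nu/2$ with
probability at most $2me^{-\lambda/128}$. By Hoeffding's inequality, w.h.p.\
each column sum deviates by at most $\lambda\nu/2$.

\emph{Property 3.} Fix a relay and $k\in\cH$. Let $I_0=\{k\}$, and let $I_r$ be
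the set of robots of $\cH$ that have a partner in $I_{r-1}$ during round $r$.
Expose the windows of round $r$ in order. While fewer than $|\cH|/4$ robots have
joined $I_r$, the conditional mean of the number that join in a window is at
least
\[
|I_{r-1}|\cdot\frac{|\cH|}{2}\cdot\frac1{16\chi m}\ge\frac{2|I_{r-1}|}{\lambda}.
\]
By Lemma~\ref{lem:partner}, capping this number at $\lambda|I_{r-1}|$ leaves a
conditional mean of at least $|I_{r-1}|/\lambda$. Azuma's inequality gives
\[
|I_r|\ge\min\{|\cH|/4,\ d|I_{r-1}|/(2\lambda)\}
\]
except with probability $e^{-\Omega(d/\lambda^4)}$. Since
$d/(2\lambda)\ge m^{1/(\ell-1)}$, w.h.p.\ $|I_{\ell-1}|\ge|\cH|/4$. In each of
the $d$ windows of round $\ell$, robot $i$ then has a partner in $I_{\ell-1}$
with probability at least $1/\lambda$. W.h.p.\ this happens at least once.
\end{proof}

The \emph{error} of a vector $y\in\{\pm1\}^{\cC}$ is the number of coordinates
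in which it differs from $x$.

\begin{lemma}\label{lem:guess}
W.h.p., every $y_i$ has error at most $m/A^3$ at the end of Phase 1.
\end{lemma}

\begin{proof}
Fix $i$ and the history up to the end of the first relay. Assume Property 1, and
Property 3 for that relay. The list of $i$ then contains every true entry.
Select one copy of each and index these rows by $\cH$.

\emph{The sampled penalty.} We have $\E\Omega_{kj}=h/m$. Let
\[
\xi=\sup_{\|Y\|_*\le A^5m}\ \sum_{k,j}(h/m-\Omega_{kj})\psi(Y_{kj}).
\]
Let $R$ be the matrix obtained by adding an independent random sign at each
sampled cell. Since $\psi$ is $1$-Lipschitz, symmetrization and contraction
\cite[Theorem 4.12]{lt} give $\E\xi\le2A^5m\,\E\|R\|$. Here $\E RR^\top=hI$ and
$\E R^\top R=AhI$, so Lemma~\ref{lem:matrix} gives
$\E\|R\|=O(\sqrt{Ah\log m})$. Thus $\xi\le A^{16}m$ with probability at least
$1/2$. Assume that this holds.

\emph{Correcting the true rows gains little.} For each cell,
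\begin{align*}
Z_{kj}Y_{kj}-|Z_{kj}|\psi(Y_{kj})&\le|Z_{kj}|,\\
-gY_{kj}&\le g+(h/m)\psi(Y_{kj}).
\end{align*}
Hence $F(\hat Y)\le Amh+gAm^2+\xi\le3A^{21}m$. Form $Y'$ from $\hat Y$ by
replacing each row in $\cH$ with $x$. Then $\|Y'\|_*\le(A^5+1)m$, so
$Y'/(1+A^{-5})$ is feasible. As $F$ is concave and $F(0)=0$, we obtain
$F(Y')\le(1+A^{-5})(F(\hat Y)+1)$. Therefore
\begin{equation}\label{eq:gain}
F(Y')-F(\hat Y)\le3A^{16}m+2 .
\end{equation}

\emph{Each mistake contributes to the gain.} Only rows in $\cH$ contribute to
the left side of \eqref{eq:gain}. Restricting $\hat Y$ to these rows does not
increase its nuclear norm. Replacing $Z_\cH$ by $\bar Z$ in the linear term
therefore costs at most $\nu(A^5+1)m$, and replacing $\Omega_{kj}$ by $h/m$
costs at most $\xi$. Dropping the nonnegative terms
$|Z_{kj}|\psi(\hat Y_{kj})$, we get
\[
\sum_{k\in\cH,\,j}\Big[|\bar Z_{kj}-g|(1-x_j\hat Y_{kj})
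+\frac hm\psi(\hat Y_{kj})\Big]\le5A^{16}m .
\]
By \eqref{eq:margin} every summand is nonnegative, and it is at least $g/2$ when
$x_j\hat Y_{kj}\le1/2$. There are thus at most $10\lambda m^2/A^4$ such cells.
Since $|\cH|\ge m/\lambda$, at least half of the rows in $\cH$ give a guess of
error at most $e_0=20\lambda^2m/A^4$. One call of \textsc{Guess} returns such a
guess with probability at least $1/(4\lambda A)$. W.h.p.\ one of the $A^2$ calls
does.

\emph{Selection.} The second record is independent of the guesses. For a guess
$y$ of error $e$, \eqref{eq:mean} shows that $\langle z'-g\one,x-y\rangle$ has
mean in $[2ge,2\lambda ge]$. By Hoeffding's inequality it is w.h.p.\ within
$\nu$ of its mean, for every guess. The selected guess therefore has error at
most $\lambda e_0+\nu/g\le m/A^3$.
\end{proof}

The next lemma is deterministic, so it applies however the false entries were
chosen.

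\begin{lemma}\label{lem:clean}
Assume Properties 1 and 2, and let $1\le f\le m/A$. If a list lacks at most $f$
true entries and has at most $f$ false entries, then the output of
\textsc{Clean} has error at most $f/A^{19}$.
\end{lemma}

\begin{proof}
Let $G$ and $B$ be the true and false entries left after deleting duplicates.
Write $c_G,c_B$ for their total weights, and $\zeta_G,\zeta_B$ for the
corresponding sums of $c_k\zeta_k$.

We claim that no repetition of the filter removes more weight from $G$ than from
$B$. If this has held so far, then $c_G\ge|\cH|-2f\ge2f\ge2c_B$. Let $\bar u_G$
be the weighted mean over $G$. Then
\begin{align*}
\zeta_G&=\sum_{k\in G}c_k\langle u_k-\bar u_G,v\rangle^2
+c_G\langle\bar u_G-\bar u,v\rangle^2\\
&\le\nu^2+(c_B/c_G)\zeta_B\le\nu^2+\zeta_B/2 .
\end{align*}
For the first term we replaced $\bar u_G$ by $\mu$, which cannot decrease it,
and used Property 2. For the second we used
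$c_G(\bar u_G-\bar u)=-\sum_Bc_k(u_k-\bar u)$ and the Cauchy--Schwarz
inequality. Weight is removed only if $\zeta_G+\zeta_B\ge4\nu^2$. In that case
$\zeta_B\ge2\nu^2$, so $\zeta_G\le\zeta_B$. This proves the claim.

When the filter stops, $\|\Sigma\|\le8\nu^2$, and so
\[
\Big\|\sum_Gc_k(u_k-\bar u)\Big\|=\Big\|\sum_Bc_k(u_k-\bar u)\Big\|
\le\nu\sqrt{8c_B}.
\]
Property 2 gives $\|\sum_Gc_k(u_k-\mu)\|\le\nu\sqrt{c_G}$. It follows that
$\|\bar u-\mu\|\le3\nu/\sqrt{c_G}$, and hence
\begin{equation}\label{eq:fake}
\Big\|\sum_Bc_ku_k-c_B\mu\Big\|\le6\nu\sqrt f .
\end{equation}

Give the missing true entries weight zero, so that $\sum_{\cH}(1-c_k)\le2f$. The
output is the sign vector of
\begin{multline*}
s=\sum_{\cH}(z_k-g\one)-\sum_{\cH}(1-c_k)(z_k-g\one)\\
+\sum_Bc_k(z_k-g\one).
\end{multline*}
Apply Property 1 to the first two sums. Bound the third by \eqref{eq:fake},
using that $|z_k|\le u_k$ in each coordinate. This gives
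\[
x_js_j\ge g|\cH|-\lambda\nu-3fh/m-\Delta_j\ge h/(2\lambda^2)-\Delta_j
\]
for a vector $\Delta$ with $\|\Delta\|\le(\sqrt2+6)\nu\sqrt f\le8\nu\sqrt f$.
The number of coordinates with $x_js_j\le0$ is therefore at most
$256\lambda^6f/h\le f/A^{19}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that, at the start of a stage, all opinions have error at most $e$,
where $1\le e\le m/A^3$. Fix $i\in\cL$ and one relay of the stage. Call a chain
from $i$ \emph{faulty} if some legitimate robot on it misclassifies the partner
to which the chain leads. The robot reached after a given number of hops is
determined by windows that are independent of the window of the next hop. By
Lemma~\ref{lem:partner}, a chain is thus faulty with probability at most
$\ell e/(2m)$. There are at most $Am$ chains. By Markov's inequality, with
probability at least $0.9$ at most $f=A^2e$ of them are faulty.

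The number of faulty chains bounds both kinds of damage to the list of $i$. A
false entry enters when a legitimate robot accepts a malicious partner, say in
round $r$. That partner supplies at most $d^{r-1}$ entries, and all $d^{r-1}$
chains that extend the choice of windows leading to it are faulty. Different
points of entry give disjoint sets of chains. If the true entry of $k$ is
missing, then the chain to $k$ given by Property 3 is faulty. Different $k$ give
different chains.

The chains of the $\lambda$ relays in a stage are independent. W.h.p., then, at
least three quarters of these relays have at most $f$ faulty chains. On $E$,
Lemma~\ref{lem:clean} shows that each of them yields a vector of error at most
$e/A^{17}$. A coordinate on which the majority is wrong is wrong in at least
$\lambda/4$ of these vectors. The new error is therefore at most
$4e/A^{17}\le e/2$.

Lemma~\ref{lem:guess} starts the induction. After $\lceil\log_2m\rceil$ stages
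every error is below $1$, and so it is zero.

The algorithm uses $2h+\ell d(1+\lambda\lceil\log_2m\rceil)\le3A^{20}$ windows,
each of at most $\lambda\tmix+\thit/m+2$ steps. This gives the time bound. The
committee, lists, guesses and votes occupy $O(Amh\log N)$ bits. By
Lemma~\ref{lem:space} the decoders run in the same space and in polynomial time.
The total is at most $A^{22}m\le\Lambda m$ bits.
\end{proof}

\subsection{A Lower Bound for Every Algorithm}

\begin{theorem}\label{thm:lower}
For every $\rho\in(0,1/2)$ there are $\eps_0,c>0$ such that the following holds
for $\eps\le\eps_0$ and all large $N$. Let the graph be complete, with
$n\ge N^2$ sites. Consider any algorithm in which robot $1$ carries $S$ bits
between time-steps and classifies robot $2$ from its memory at time
\[
T\le\frac{c\,n}{S+\log n}.
\]
There are starting sites and an adversary as in Section~\ref{sec:model}, with
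$1\in\cL$ and $|\cL|\ge\rho N$, for which robot $1$ errs with probability at
least $1/3$. This remains true if the robots share a random string, and if all
other legitimate robots have unlimited memory and know $\cL$ from the start.
\end{theorem}

The attack has malicious robots say what legitimate robots would have said if
the answer were different. This alone does not suffice, because the imitations
arrive with worse trust observations. We cancel that difference by writing the
law of a legitimate robot's observations as a signed combination of laws that
are allowed for a malicious robot.

\begin{proof}
Condition on the shared string. Fix $\rho'\in(\rho,1/2)$ and put
\begin{gather*}
p=\tfrac12+\eps_0,\qquad q=\tfrac12-\eps_0,\qquad w=2p/q-1,\\
\sigma=w/2,\qquad \beta=\sigma/(1-\sigma).
\end{gather*}
As $\eps_0\downarrow0$ we have $\sigma\downarrow1/2$ and $\beta\downarrow1$. We
can therefore fix $\eps_0>0$ with $\sigma<1$ and
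\begin{equation}\label{eq:room}
(1+\eps_0)^2\frac{\beta\rho'}{2(1-\sigma)(1-\rho')}\le1-\eps_0 .
\end{equation}
Implied constants below depend only on $\rho$. Write $\eta=(S+\log n)/n$, so
that $T\eta\le c$. For finite measures, write
$H(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The facts about $H$ that we use
are collected in Lemma~\ref{lem:hell}.

\paragraph{Two worlds}
In world $\theta\in\{0,1\}$, robot $1$ is legitimate, and robot $2$ is
legitimate exactly when $\theta=1$. Every other robot is legitimate
independently with probability $\rho'$. All robots start at independent uniform
sites. Malicious robots perform independent walks that stay with probability
$\sigma$ and otherwise move to a uniform other site. These routes are oblivious.

Observations of legitimate robots are $\mathrm{Ber}(p)$. For each malicious
robot, each time-step is declared \emph{low} in advance, independently, with
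probability $(p/q-1)/w$. Observations of that robot are $0$ in low steps and
$\mathrm{Ber}(q)$ in the others. Thus \eqref{eq:obs} holds. Let $Q^r_+$ and
$Q^r_-$ be the laws of $r$ consecutive observations of a malicious robot,
restricted to the events that the number of low steps is even and odd,
respectively. Expanding the $r$-th power of the identity
$\mathrm{Ber}(p)=(p/q)\mathrm{Ber}(q)-(p/q-1)\mathrm{Ber}(0)$ gives
\begin{equation}\label{eq:signed}
\mathrm{Ber}(p)^{\otimes r}=w^r(Q^r_+-Q^r_-).
\end{equation}

\paragraph{Rest times and visits}
Time $0$ is a \emph{rest time} if robot $1$ is alone. Let $t$ be a rest time. If
robot $1$ is alone at time $t+1$, then $t+1$ is the next rest time. Otherwise
each robot $k$ that shares its site $v$ at time $t+1$ makes a \emph{visit}. The
\emph{length} of the visit is the number $r$ of consecutive steps
$t+1,\dots,t+r$ that $k$ spends at $v$. It has probability $2^{-r}$ for a
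legitimate visitor and $\gamma_r=(1-\sigma)\sigma^{r-1}$ for a malicious one.
Note that
\begin{equation}\label{eq:length}
2^{-r}w^r=\beta\gamma_r .
\end{equation}
The visit is \emph{clean} if, during $t+1,\dots,t+r+1$, robot $1$ meets no third
robot, and does not meet $k$ once either of them has left $v$. After a clean
visit the next rest time is $t+r+1$. After an unclean visit there are no more
rest times.

Given the types of the robots, the walks are independent and stationary, and
lengths have bounded mean. So the expected number of unclean visits that start
by time $T$ is $O(T\cdot\frac Nn\cdot\frac Nn)=O(T\eta)$. The probability that
robot $1$ has company at time $0$, or that a visit is in progress at time $T$,
is $O(N/n)$. Hence
\begin{equation}\label{eq:rest}
\PP_\theta[T\text{ is a rest time}]\ge1-O(T\eta+N/n).
\end{equation}

A \emph{configuration} is a triple $\kappa=(t,s,u)$. Let $E_\kappa$ be the event
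that $t$ is a rest time at which robot $1$ has memory $s$ and site $u$. Call
$\kappa$ \emph{rare} in world $\theta$ if $\PP_\theta[E_\kappa]<2^{-S}n^{-3}$,
and \emph{common} if it is rare in neither world. In world $\theta$, the
probability of reaching by time $T$ a configuration that is rare in that world
is $O(1/n)$.

We define the malicious messages in both worlds together, by induction on time.
The rule for a visit that follows time $t$ uses only the laws of the two worlds
up to time $t$. It looks ahead only at the visitor's length and at its low steps
during the visit. Consequently, given the history up to a rest time, all later
moves and low steps have their original distribution.

\paragraph{Few visitors can be recognized}
Fix a common configuration $\kappa$, a robot $k$ and a site $v$. Given
$E_\kappa$ in world $\theta$, let $a^\theta$ be the probability that $k$ is
legitimate and visits at $v$ at time $t+1$. Let $b^\theta$ be the probability
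that $k$ is malicious and does so. Let $\phi^\theta$ be the conditional law of
the memory of $k$ at time $t$ in the first case. We suppress the dependence on
$(k,v)$.

Let $a^*$ and $b^*$ be the same probabilities for a \emph{reference} robot,
which is legitimate with probability $\rho'$ and, independently, is at a uniform
site other than $u$ at time $t$. Checking the cases $v=u$ and $v\ne u$ gives
\begin{gather}
\frac{\rho'}{2(1-\rho')}\le\frac{a^*}{b^*}\le
\frac{\rho'}{2(1-\sigma)(1-\rho')},\label{eq:ratio}\\
a^*+b^*\le P(u,v)/(n-1).\label{eq:small}
\end{gather}
Put
\[
D_{k,v}=\sum_{\theta}\Big[(\sqrt{a^\theta}-\sqrt{a^*})^2
+(\sqrt{b^\theta}-\sqrt{b^*})^2\Big].
\]
Given only that robot $1$ is alone at $u$ at time $t$, the pairs (type, site) of
robots $3,\dots,N$ are independent and have the reference law. Now condition on
$E_\kappa$. By Lemma~\ref{lem:hell}(iii), the $H$-distances of their laws from
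the reference law sum to at most $S+3\log n$. The law of such a pair determines
the numbers $a^\theta,b^\theta$ through a kernel of mass at most $1/(n-1)$,
since two separated robots meet in one step with at most this probability.
Lemma~\ref{lem:hell}(i) yields
\begin{equation}\label{eq:D}
\sum_{k\ge3}\sum_vD_{k,v}=O(\eta).
\end{equation}

Call $(k,v)$ \emph{masked} if $k\ge3$ and all four ratios $a^\theta/a^*$ and
$b^\theta/b^*$ lie in $[(1+\eps_0)^{-1},1+\eps_0]$. For an unmasked pair with
$k\ge3$, \eqref{eq:ratio} implies $a^*+b^*=O(D_{k,v})$, and hence
$a^\theta+b^\theta=O(D_{k,v})$. Robot $2$ visits with probability at most
$1/(n-1)$. Therefore
\begin{equation}\label{eq:unmasked}
\sum_{(k,v)\text{ unmasked}}(a^\theta+b^\theta)=O(\eta).
\end{equation}
For a masked pair, \eqref{eq:room} and \eqref{eq:ratio} give
\begin{equation}\label{eq:cone}
\beta a^{\theta'}\le(1-\eps_0)b^\theta\quad\text{for all }\theta,\theta'.
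\end{equation}

\paragraph{The attack}
In world $\theta$, suppose that a malicious robot $k$ visits at $v$ after a
common configuration, and that $(k,v)$ is masked. It counts its low steps during
the visit.
\begin{itemize}
\item If the count is odd, then with probability $\beta a^\theta/b^\theta$ it
draws a memory from $\phi^\theta$.
\item If the count is even, then with probability $\beta a^{1-\theta}/b^\theta$
it draws a memory from $\phi^{1-\theta}$.
\end{itemize}
These are probabilities by \eqref{eq:cone}. Having drawn a memory, it behaves
toward robot $1$ as a legitimate robot $k$ with that memory would, simulating
its own observations. In all other circumstances malicious robots send empty
messages.

The \emph{ticket} of a visit consists of $k$, $v$, $r$, the $r$ observations of
$k$ that robot $1$ would obtain by staying, and a script. The script is the
visitor's real or drawn memory, and is blank if a malicious visitor drew none.
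Fix a masked pair and a length $r$. By \eqref{eq:signed} and \eqref{eq:length},
the tickets with a non-blank script have measure
\begin{multline*}
\beta\gamma_r\big[a^\theta\phi^\theta\otimes(Q^r_+-Q^r_-)
+a^\theta\phi^\theta\otimes Q^r_-\\
+a^{1-\theta}\phi^{1-\theta}\otimes Q^r_+\big]
=\beta\gamma_r(a^0\phi^0+a^1\phi^1)\otimes Q^r_+ .
\end{multline*}
This does not depend on $\theta$. The blank tickets have measure
\[
\gamma_r\big[(b^\theta-\beta a^{1-\theta})Q^r_+
+(b^\theta-\beta a^\theta)Q^r_-\big].
\]
The map $(\sqrt a,\sqrt b)\mapsto\sqrt{b-\beta a}$ is Lipschitz on the convex
cone described by \eqref{eq:cone}. Summed over $r$, the blank measures of the
two worlds are therefore at $H$-distance $O(D_{k,v})$.

\paragraph{Two close kernels}
For common $\kappa$, define a law $\tilde K_\theta(\kappa)$ of the next
configuration as follows. Draw a masked ticket from the measures above and play
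it out as a clean visit, with fresh moves for robot $1$. With the remaining
probability, let robot $1$ spend one step alone. It does so at site $v$ with
probability
\[
o^\theta_v=P(u,v)-\sum_{k:(k,v)\text{ masked}}(a^\theta+b^\theta).
\]
By \eqref{eq:small}, $o^\theta_v\ge P(u,v)/2$. By \eqref{eq:small} and the
Cauchy--Schwarz inequality,
$(o^0_v-o^1_v)^2=O(P(u,v)\frac Nn\sum_{k\ge3}D_{k,v})$. Thus the measures $o^0$
and $o^1$ are at $H$-distance $O(\eta)$. A ticket, or a step alone, produces the
next configuration by the same rule in both worlds. Together with \eqref{eq:D},
this gives
\begin{equation}\label{eq:close}
H\big(\tilde K_0(\kappa),\tilde K_1(\kappa)\big)=O(\eta).
\end{equation}

Let $K_\theta(\kappa)$ be the actual law of the next configuration given
$E_\kappa$. Use an absorbing state if there is no next rest time, or if
$\PP_\theta[E_\kappa]=0$. The actual sequence of configurations need not be
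Markov. However, by induction on $t$, the Markov chain with kernel $K_\theta$
and the actual initial law visits each $\kappa$ with probability exactly
$\PP_\theta[E_\kappa]$.

For common $\kappa$, the measure $\tilde K_\theta(\kappa)$ exceeds
$K_\theta(\kappa)$ for only two reasons. It treats unclean visits as clean, and
it treats unmasked visits as steps alone. By \eqref{eq:unmasked}, their total
variation distance is at most $O(\eta)$ plus the conditional expected number of
unclean visits that start at time $t+1$.

\paragraph{Conclusion}
Modify the two Markov chains. At common configurations, chain $\theta$ uses
$\tilde K_\theta$. At configurations that are rare in world $0$, both chains use
$K_1$. At those that are rare only in world $1$, both use $K_0$. Chain $\theta$
is changed only at common configurations and at configurations that are rare in
world $\theta$. Summing the changes with weights $\PP_\theta[E_\kappa]$ shows
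that its law up to time $T$ moves by $O(T\eta+1/n)$ in total variation.

The modified chains have the same initial law. By \eqref{eq:close}, their
kernels are at $H$-distance $O(\eta)$ everywhere. They make at most $T$
transitions by time $T$, so Lemma~\ref{lem:hell}(ii) bounds their total
variation distance by $O(\sqrt{T\eta})$. Using \eqref{eq:rest}, the laws of the
memory of robot $1$ at time $T$ in the two actual worlds differ by
$O(\sqrt c+N/n)$. This is at most $0.1$ for small $c$ and large $N$.

For uniform $\theta$, robot $1$ therefore errs with probability at least $0.45$.
Average over the shared string, and note that $|\cL|\ge\rho N$ except with
probability $e^{-\Omega(N)}$. Some choice of starting sites, routes, low steps
and $\cL$ with $|\cL|\ge\rho N$ then has error probability at least $1/3$.
\end{proof}

\textbf{Remark:} The proof is unchanged if robot $1$ starts with any $S$ bits of
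advice about the types of robots $3,\dots,N$. It is also unchanged if robot $2$
is legitimate in both worlds and $\theta$ is a bit that it wishes to broadcast.
Under the assumptions of Theorem~\ref{thm:lower}, the same delay thus applies to
a new message, however long the team has spent on vetting beforehand.

\subsection{The Trade-off}

\begin{corollary}\label{cor:law}
Fix $\rho\in(0,1/2)$ and $\eps\in(0,\eps_0]$, and assume oblivious routes and a
shared random string. Let $T^*(S)$ be the least time in which robots with $S$
bits each can all classify a named robot, with failure probability at most
$1/4$, whenever $|\cL|\ge\rho N$. On the complete graph with
$N^2\le n\le N^{O(1)}$ sites, there are constants $c',C'>0$ such that
\[
c'\,\frac{\tmeet}{S}\le T^*(S)\le\frac{\tmeet}{S}\,e^{C'\sqrt{\log S\log\log N}}
\]
for all large $N$ and all $\log^{C'}N\le S\le N$. The upper bound holds on every
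family of regular expanders with $n\ge N$, for any fixed $\rho$ and $\eps$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since $\tmeet=\Theta(n)$ and
$\log n=O(S)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\rho/2$
in place of $\rho$ and with $\delta=1/8$, so that $\lambda=O(\log N)$. Take
$m=\lfloor Se^{-C\sqrt{\log S\log\lambda}}\rfloor$. Then $\Lambda m\le S$, and
$\Lambda\le m$ if $C'$ is large. Let the committee consist of the named robot
and $m-1$ others, chosen uniformly by the shared string. With probability
$1-o(1)$ it has at least $\rho m/2$ legitimate members. Finally,
$\thit=O(\tmeet)$ and $\tmix=O(\log n)=O((\tmeet/S)\log N)$.
\end{proof}

\section{Conclusion}

Against malicious robots with oblivious routes, a team on a regular expander can
detect them long before a typical pair of robots has met. On large complete
graphs, under a malicious majority and weak observations, the best possible
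speed-up with $\log^{\omega(1)}N\le S\le N$ bits per robot is $S^{1-o(1)}$. In
that setting, vetting one suspect at a given speed takes nearly as much memory
as vetting a committee of $S^{1-o(1)}$ robots.

These results are asymptotic. The factor $\Lambda$ is too large for CCV, as
parametrized here, to compete with DCV on teams of practical size, and we report
no simulations. We have not shown that the upper bound survives malicious robots
that track their victims. Nor have we shown that the lower bound survives a
legitimate majority, or memories that are hidden from the adversary.

\appendix

\subsection{Auxiliary Claims}

\begin{lemma}[{\cite[Theorem 3]{op}}]\label{lem:target}
Let $(X_s)$ be a lazy random walk started from $\pi$. For any sites
$v_0,\dots,v_t$,
\[
\PP[X_s\ne v_s\text{ for all }0\le s\le t]\le(1-1/\thit)^t .
\]
\end{lemma}

\begin{lemma}[\cite{tropp1,tropp2}]\label{lem:matrix}
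Let $X$ be a sum of $k$ independent, mean-zero, $d_1\times d_2$ matrices, each
of norm at most $b$. Put $V=\max\{\|\E XX^\top\|,\|\E X^\top X\|\}$. Then
\begin{gather*}
\PP[\|X\|\ge t]\le(d_1+d_2)e^{-t^2/(8kb^2)},\\
\E\|X\|\le\sqrt{2V\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2).
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:hell}
The squared Hellinger distance $H$ has the following standard properties.
\begin{enumerate}
\item[(i)] If a nonnegative kernel $K$ has mass at most $b$ from every point,
then $H(\mu K,\mu'K)\le bH(\mu,\mu')$.
\item[(ii)] If two Markov chains have the same initial law, and their kernels
are at $H$-distance at most $\eta$ from every state, then their first $T$ steps
are at total variation distance at most $\sqrt{T\eta}$.
\item[(iii)] If $X_1,X_2,\dots$ are independent and $B$ is an event, then
$\sum_kH(\mathrm{law}(X_k\mid B),\mathrm{law}(X_k))\le\log(1/\PP[B])$.
\end{enumerate}
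\end{lemma}

\begin{proof}
Part (i) follows from the convexity and homogeneity of
$(s,t)\mapsto(\sqrt s-\sqrt t)^2$. In (ii), the affinity $1-H/2$ of the two path
laws is at least $(1-\eta/2)^T$ by induction, and total variation is at most
$\sqrt H$. In (iii), $H$ is at most the relative entropy. The relative entropies
of the marginals sum to at most that of the joint law, because the reference law
is a product. The latter is at most $\log(1/\PP[B])$.
\end{proof}

\begin{lemma}\label{lem:space}
\textsc{Guess} and \textsc{Clean} can be implemented in time polynomial in $m$
with $O(Amh\log m)$ bits.
\end{lemma}

\begin{proof}
For \textsc{Guess} we use the storage idea of \cite{yutc}. The coefficients of
$\psi$ in \eqref{eq:F} sum to at most $2Amh$. Round off the two corners of
$\psi$ quadratically over intervals of length $1/(8Amh)$. This changes $F$ by at
most $1/4$, and makes its gradient Lipschitz with a constant polynomial in $m$.

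The Frank--Wolfe method on the nuclear norm ball reaches accuracy $1/4$ in
polynomially many iterations, provided that each linear subproblem is solved to
a suitable inverse polynomial accuracy \cite[Theorem 1]{jaggi}. An iteration
replaces $Y$ by a convex combination of $Y$ and a rank-one matrix, formed from
an approximate top singular pair of the gradient.

The function $F$ depends on $Y$ only through at most $2Amh$ cells and the sum of
all cells. We store just these numbers and the row to be returned, whose index
is drawn beforehand and does not affect the iteration. All of them can be
updated from the singular pair. The gradient is a matrix supported on those
cells plus a constant matrix, so it can be applied to a vector within the stated
space. The power method, started in turn from each coordinate vector, attains
the top singular value to inverse polynomial accuracy in polynomially many
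steps.

Keeping $O(\log m)$ bits per number leaves the stored values within any desired
inverse polynomial of those of a feasible iterate. This error is absorbed by the
accuracy of the linear subproblems and by the threshold $1/2$ in the proof of
Lemma~\ref{lem:guess}.

In \textsc{Clean}, the matrix $\Sigma$ can be applied to a vector using only the
list, the weights and $\bar u$. The power method again supplies $v$, and there
are at most $Am$ repetitions. Rounding to $O(\log m)$ bits perturbs the
estimates in the proof of Lemma~\ref{lem:clean} by an inverse polynomial, which
its constants absorb.
\end{proof}

\end{document}
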